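\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\phi}{\varphi}
\newcommand{\GL}{\mathsf{GL}}
\newcommand{\prove}{\mathtt{prove}}
\newcommand{\refute}{\mathtt{refute}}
\newcommand{\sufo}{\mathsf{sufo}}
\newcommand{\Pos}{\mathsf{Pos}}
\newcommand{\Neg}{\mathsf{Neg}}
\newcommand{\ch}{\mathsf{ch}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}

\title{Sharp Counter-Model Bounds for G\"odel-L\"ob Logic:\\ Composing Lines and Sharing Worlds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
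A failed run of Lyon and Taher's proof-search algorithm for G\"odel-L\"ob logic $\GL$ yields line sequents that compose to a tree-shaped counter-model. We ask how many lines are needed, and how much is saved if different branches may share worlds. For arbitrary counter-models, we determine the worst case up to a polynomial factor. Every invalid formula with $n$ boxed subformulae has a counter-model with at most $(n+1)^2\alpha^n$ worlds, and for all large $n$, some invalid formula with at most $n$ boxed subformulae requires $\alpha^n/n^2$ worlds. Here $\alpha=3^{1/(3+\lambda)}\approx1.267$, where $\lambda^\lambda=3(\lambda-1)^{\lambda-1}$. The same constant, rather than the base $2$ given by filtration, is optimal for $\mathsf{K4}$, $\mathsf{S4}$, and $\mathsf{Grz}$. For tree counter-models in $\GL$, we obtain exact values: with $n$ positively occurring boxed subformulae, the worst-case number of lines is the Moon--Moser number $\Theta(3^{n/3})$. The original algorithm may compose $(n-1)!$ lines. We give an algorithm that meets the exact bound using polynomial working space.
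\end{abstract}

\section{Introduction}

G\"odel-L\"ob logic ($\GL$) describes the behavior of formal provability. By Solovay's theorem~\cite{Sol76}, it is the provability logic of Peano Arithmetic, and by Segerberg's theorem~\cite{Seg71}, each of its non-theorems is false in a finite, transitive, and irreflexive model. These finite counter-models are the usual certificates of invalidity, and they are the input to Solovay's construction of an unprovable arithmetical instance.

Counter-models can be read off from failed proof-search in Gentzen and labeled calculi~\cite{Neg14,SamVal82}. Recently, Lyon and Taher~\cite{LyoTah26} gave a polynomial-space algorithm $\prove$ for Poggiolesi's tree-hypersequent calculus~\cite{Pog09}. It keeps only one branch of a tree sequent, a \emph{line sequent}, in memory. To establish correctness, they compose the stable line sequents of a failed run into a counter-model. Since this model may be exponentially large, they use it only in the correctness proof, and their algorithm returns a Boolean.

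In this paper, we study two questions suggested by this construction. How many lines must be composed to refute a formula? And how much smaller can a counter-model be if it need not be a tree, so that one world can serve several branches? We measure a formula by its number of \emph{boxes}, that is, distinct subformulae of the form $\Box\psi$. Our contributions are the following.

\begin{itemize}
\item First, we answer the question about lines exactly. For invalid formulae with $n$ positively occurring boxes, the number of lines needed in the worst case is the largest product $g(n)=\Theta(3^{n/3})$ of positive integers with sum $n$. We also determine the exact worst-case number of worlds in a smallest tree counter-model. One algorithm meets both bounds, writing its output line by line in polynomial working space (Theorems~\ref{thm:tree-upper} and~\ref{thm:tree-lower}). By contrast, $\prove$ may compose $(n-1)!$ lines (Example~\ref{ex:factorial}).

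\item Second, and this is our main result, we find the growth rate of smallest counter-models of arbitrary shape. Let $\lambda\approx1.642$ be the unique real number greater than $1$ with $\lambda^\lambda=3(\lambda-1)^{\lambda-1}$, and let
\[
\alpha:=3^{1/(3+\lambda)}\approx1.267 .
\]
Let $f(n)$ be the least number such that every invalid formula with at most $n$ boxes has a counter-model with at most $f(n)$ worlds. We prove that, for all sufficiently large $n$,
\[
\alpha^n/n^2\ \le\ f(n)\ \le\ (n+1)^2\alpha^n
\]
(Theorems~\ref{thm:upper} and~\ref{thm:lower}). The formulae giving this lower bound may be exponentially long, but every base below $\alpha$ is reached by formulae of length $O(n)$. For trees, the corresponding base is $3^{1/3}\approx1.442$.

\item Last, we show that $\alpha$ is also the exact base for $\mathsf{K4}$, $\mathsf{S4}$, and $\mathsf{Grz}$ (Theorem~\ref{thm:other}).
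\end{itemize}

The standard upper bounds come from filtration and selective filtration; see~\cite{ChaZak97,Fin85,Seg71}. Choosing one witness for every set of boxes and every member of that set gives $O(n2^n)$ worlds. Bounding depth and branching separately gives trees of size $2^{O(n\log n)}$, an approach also used for graded modalities~\cite{KazPra09}. Exponential lower bounds are classical and are obtained by forcing a binary tree whose choices persist along its branches~\cite{ChaZak97,HalMos92,Lad77}. L\"uck~\cite{Luc15} studies minimal model size for fragments of $\mathsf{CTL}$, and Alpay and Basaran~\cite{AlpBas26} observe experimentally that the filtration bound is loose on very small formulae. We are not aware of an earlier general upper bound with a base below $2$ for the four logics above, or of a determination of the optimal base.

Our upper bounds rest on two ideas. The first is that branching consumes boxes: if a world needs $j$ children, then each child has at least $j$ fewer false boxes. This gives the extremal function that Moon and Moser~\cite{MooMos65} found for maximal cliques. The second is that preventing the sharing of worlds consumes further boxes, disjoint from those used for branching. We quantify this with the random-subset argument behind Tuza's weighted variant~\cite{Tuz87} of Bollob\'as's set-pair inequality~\cite{Bol65}. The constant $\alpha$ balances the two costs. For the matching lower bound, we keep the classical idea of persistent choices, but record the choices by means of a random ternary tree of sets.

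\paragraph{Outline of Paper.} Section~\ref{sec:prelims} fixes the syntax and semantics. Section~\ref{sec:lines} recalls line sequents and introduces the types from which our counter-models are built. Section~\ref{sec:trees} treats tree counter-models. Section~\ref{sec:sharing} proves the main result and extends it to other transitive logics. Section~\ref{sec:conc} lists some remaining questions.

\section{G\"odel-L\"ob Provability Logic}\label{sec:prelims}

Formulae are built from atoms by the grammar $\phi::=p\mid\bot\mid\phi\to\phi\mid\Box\phi$. We abbreviate $\neg\phi:=\phi\to\bot$, $\top:=\neg\bot$, $\phi\wedge\psi:=\neg(\phi\to\neg\psi)$, and $\Diamond\phi:=\neg\Box\neg\phi$. The \emph{length} of $\phi$ is its number of symbols, and $\sufo(\phi)$ is its set of subformulae. We write $[n]:=\{1,\dots,n\}$.

\begin{definition}[Model]
A \emph{transitive model} $M=(W,R,V)$ consists of a non-empty set $W$ of worlds, a transitive relation $R$ on $W$, and a set $V(p)\subseteq W$ for each atom $p$. An atom $p$ is true at the worlds in $V(p)$, the connectives $\bot$ and $\to$ are classical, and $\Box\psi$ is true at $w$ iff $\psi$ is true at every $v$ with $wRv$. A \emph{model} is a transitive model without infinite chains $w_0Rw_1Rw_2\cdots$. It is a \emph{tree model} if $R$ is the proper descendant relation of a finite rooted tree.
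\end{definition}

A \emph{counter-model} of $\phi$ is a model in which $\phi$ is false at some world. We call $\phi$ \emph{invalid} if it has a counter-model and \emph{valid} otherwise. The logic $\GL$ consists of the valid formulae.

\begin{definition}[Polarity, Box]
Given $\phi$, let $\Pos$ and $\Neg$ be the least subsets of $\sufo(\phi)$ satisfying the following conditions:
\begin{itemize}
\item $\phi\in\Pos$;
\item if $\psi\to\chi$ is in one of the two sets, then $\chi$ is in that set and $\psi$ is in the other;
\item if $\Box\psi$ is in one of the two sets, then so is $\psi$.
\end{itemize}
A \emph{box} of $\phi$ is a member of $\sufo(\phi)$ of the form $\Box\psi$. It is \emph{positive} if it belongs to $\Pos$.
\end{definition}

The sets $\Pos$ and $\Neg$ may overlap. Only positive boxes can create new labels during proof-search.

\section{Line Sequents and Types}\label{sec:lines}

We recall what we need from~\cite{LyoTah26}. A \emph{tree sequent} is an expression $\mathcal R,\Gamma\vdash\Delta$, where $\mathcal R$ lists the edges $xRy$ of a finite rooted tree of labels, and $\Gamma,\Delta$ are finite sets of labeled formulae $x:\psi$ over this tree. It is a \emph{line sequent} if the tree is a path.

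\begin{definition}[Stable]\label{def:stable}
A tree sequent $\mathcal R,\Gamma\vdash\Delta$ is \emph{stable} if the following hold:
\begin{enumerate}
\item[(1)] no $x:p$ or $x:\Box\psi$ lies in $\Gamma\cap\Delta$, and no $x:\bot$ lies in $\Gamma$;
\item[(2)] if $x:\psi\to\chi\in\Gamma$, then $x:\chi\in\Gamma$ or $x:\psi\in\Delta$; if $x:\psi\to\chi\in\Delta$, then $x:\psi\in\Gamma$ and $x:\chi\in\Delta$;
\item[(3)] if $xRy\in\mathcal R$ and $x:\Box\psi\in\Gamma$, then $y:\Box\psi$ and $y:\psi$ lie in $\Gamma$;
\item[(4)] there is no $x:\Box\psi\in\Delta$ with $x$ a leaf.
\end{enumerate}
\end{definition}

The \emph{composition} of line sequents lying along the branches of one tree is their componentwise union. A tree sequent $T$ determines a tree model $M(T)$ on its labels, in which $p$ is true at $x$ iff $x:p\in\Gamma$. A composition of $\ell$ line sequents has at most $\ell$ leaves.

The algorithm $\prove$ starts from ${}\vdash x:\phi$. It returns true if (1) fails and false if the sequent is stable. Otherwise, it repairs a violation of (2) or (3) by adding formulae. For $x:\psi\to\chi\in\Gamma$, it first tries adding $x:\chi$ to $\Gamma$. Only if this call returns true does it try adding $x:\psi$ to $\Delta$ instead, and it returns the conjunction of the results. When only (4) fails, it goes through the formulae $x:\Box\psi\in\Delta$ at the leaf. For each one, it makes a call with a fresh child $y$ of $x$, the \emph{diagonal formula} $y:\Box\psi$ in $\Gamma$, and $y:\psi$ in $\Delta$. It returns false iff all these calls do.

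\begin{theorem}[\cite{LyoTah26}]\label{thm:LT}
The algorithm $\prove$ terminates, uses polynomial space, and returns true iff $\phi$ is valid. If it returns false, then the stable sequents reached through calls that all return false compose to a tree sequent $T$ such that $M(T)$ is a counter-model of $\phi$.
\end{theorem}

\begin{example}\label{ex:factorial}
Let $\chi_i:=s_i\to\neg\Box p_i$ and $\phi:=\Box\chi_1\to(\cdots\to(\Box\chi_m\to\Box q)\cdots)$. This formula has $m+1$ positive boxes and a counter-model with two worlds. Consider a non-root label during a run of $\prove$. If $\Box p_i$ has already served as a diagonal formula on the current line, then the first call for $\chi_i$ returns true, and $s_i$ is added to $\Delta$. For every other $i$, the first call leads to $\Box p_i$ being added to $\Delta$. These choices never violate (1), so the corresponding calls return false. The search therefore branches over all unused $\Box p_i$ at each non-root label, and Theorem~\ref{thm:LT} composes $m!$ lines.
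\end{example}

To do better, we need to know which boxes a child takes care of in addition to the one it was created for. Fix a formula $\phi$ and a set $P$ of boxes of $\phi$ containing all positive ones.

\begin{definition}[Type]
A \emph{type} is the set of all subformulae of $\phi$ that are true at a given world of some model. For a type $\tau$, let
\[
D(\tau):=P\setminus\tau,\qquad E(\tau):=D(\tau)\cup\{\Box\psi\in P\mid\psi\notin\tau\}.
\]
We write $\tau\prec\sigma$ if $D(\sigma)\ne E(\sigma)$ and $\psi,\Box\psi\in\sigma$ for every $\Box\psi\in\tau$.
\end{definition}

Thus $D(\tau)$ contains the boxes for which a world of type $\tau$ needs a falsifying successor. The set $E(\tau)$ contains those that such a world makes false at its predecessors.

\begin{lemma}\label{lem:types}
\begin{enumerate}
\item[(1)] If $\tau\prec\sigma$, then $D(\sigma)\subsetneq E(\sigma)\subseteq D(\tau)$. The converse holds if $P$ contains all boxes of $\phi$. The relation $\prec$ is a strict partial order.
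\item[(2)] For every $\Box\psi\in D(\tau)$, there is a type $\sigma$ with $\tau\prec\sigma$ and $\Box\psi\in E(\sigma)\setminus D(\sigma)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The inclusion $E(\sigma)\subseteq D(\tau)$ says exactly that $\psi,\Box\psi\in\sigma$ for every $\Box\psi\in P\cap\tau$. This gives the first two claims of (1), and hence irreflexivity. Transitivity is immediate. Part (2) is the usual choice of a maximal witness. Take a world of type $\tau$, and let $v$ be $R$-maximal among its successors that falsify $\psi$. By transitivity, $\Box\psi$ is true at $v$, and the type of $v$ is as required.
\end{proof}

\begin{lemma}\label{lem:truth}
Let $(W,R)$ be a finite strict partial order, and assign a type $\tau_w$ to each $w\in W$ so that
\begin{enumerate}
\item[(a)] $wRv$ implies $\tau_w\prec\tau_v$;
\item[(b)] for each $\Box\psi\in D(\tau_w)$, there is a $v$ with $wRv$ and $\psi\notin\tau_v$.
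\end{enumerate}
Let $V(p):=\{w\mid p\in\Neg\cap\tau_w\}$. Then every formula in $\Neg\cap\tau_w$ is true at $w$, and every formula in $\Pos\setminus\tau_w$ is false at $w$.
\end{lemma}

\begin{proof}
We use simultaneous induction on the formula. Atoms are covered by the definition of $V$. The cases of $\bot$ and $\to$ follow because types respect these connectives. If $\Box\psi\in\Neg\cap\tau_w$, then $\psi\in\Neg\cap\tau_v$ for all successors $v$ of $w$, by (a). If $\Box\psi\in\Pos\setminus\tau_w$, then $\Box\psi\in D(\tau_w)$, so $\psi\in\Pos\setminus\tau_v$ for some successor $v$, by (b).
\end{proof}

\section{Optimal Tree Counter-Models}\label{sec:trees}

In this section, $P$ is the set of positive boxes. Define $g(0):=t(0):=1$ and
\[
g(n):=\max_{j\in[n]}\ j\cdot g(n-j),\qquad t(n):=1+\max_{j\in[n]}\ j\cdot t(n-j).
\]
Both functions are non-decreasing. Unfolding the recurrences shows that $g(n)$ and $t(n)$ are the respective maxima of
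\[
k_1k_2\cdots k_m\qquad\text{and}\qquad 1+k_1+k_1k_2+\dots+k_1k_2\cdots k_m
\]
over all sequences of positive integers with sum $n$. Terms $k_i\le3$ suffice, since a term $j\ge4$ can be replaced by $2,j-2$ without loss. For $n\ge2$, the value $g(n)$ is $3^{n/3}$, $4\cdot3^{(n-4)/3}$, or $2\cdot3^{(n-2)/3}$, according as $n\equiv0,1,2\pmod3$. The values $t(0),\dots,t(7)$ are $1,2,3,5,7,11,16,23$, and $t(n)=3t(n-3)+1$ for $n\ge8$. The latter follows by induction together with the inequality $2t(m+1)\le3t(m)$ for $m\ge5$. In particular, both functions are $\Theta(3^{n/3})$.

\begin{definition}[Cover]
A \emph{cover} of a type $\tau$ is a set of types $\sigma$ with $\tau\prec\sigma$ whose sets $E(\sigma)$ have union $D(\tau)$. It is \emph{minimal} if no proper subset is a cover.
\end{definition}

By Lemma~\ref{lem:types}, every type has a cover. A minimal cover is empty iff $D(\tau)=\emptyset$.

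\begin{lemma}\label{lem:cover}
If $\sigma$ belongs to a minimal cover of $\tau$ with $j$ members, then $|D(\sigma)|\le|D(\tau)|-j$.
\end{lemma}

\begin{proof}
By minimality, each of the other $j-1$ members covers an element of $D(\tau)$ that no other member covers. Hence $|E(\sigma)|\le|D(\tau)|-(j-1)$. Moreover, $D(\sigma)\subsetneq E(\sigma)$.
\end{proof}

Our algorithm $\refute$ takes an invalid formula $\phi$, finds a type $\tau_0$ with $\phi\notin\tau_0$, and assigns it to a root label $x_0$. On a path $x_0,\dots,x_\ell$ with types $\tau_0,\dots,\tau_\ell$, it proceeds as follows.
\begin{enumerate}
\item If $D(\tau_\ell)=\emptyset$, it outputs the line sequent $x_0Rx_1,\dots,x_{\ell-1}Rx_\ell,\Gamma\vdash\Delta$, where
\[
\Gamma:=\{x_i:\psi\mid i\le\ell,\ \psi\in\Neg\cap\tau_i\},\qquad
\Delta:=\{x_i:\psi\mid i\le\ell,\ \psi\in\Pos\setminus\tau_i\}.
\]
\item Otherwise, it computes a minimal cover of $\tau_\ell$. For each member $\sigma$ in turn, it extends the path by a fresh label of type $\sigma$ and recurses.
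\end{enumerate}
As usual, the output is write-only and does not count toward the working space.

\begin{theorem}\label{thm:tree-upper}
Let $\phi$ be invalid with $n$ positive boxes. Using working space polynomial in the length of $\phi$, the algorithm $\refute$ outputs at most $g(n)$ stable line sequents. Their composition $T$ determines a tree counter-model $M(T)$ of $\phi$ with at most $t(n)$ worlds.
\end{theorem}

\begin{proof}
We show by induction on $d$ that a label whose type $\tau$ satisfies $|D(\tau)|=d$ is the root of a subtree with at most $g(d)$ leaves and $t(d)$ labels. This is clear for $d=0$. If the label has $j\ge1$ children, then Lemma~\ref{lem:cover} bounds the two numbers by $j\cdot g(d-j)\le g(d)$ and $1+j\cdot t(d-j)\le t(d)$.

Each output sequent satisfies conditions (1) and (2) of Definition~\ref{def:stable} because the $\tau_i$ are types. It satisfies (3) because $\tau_i\prec\tau_{i+1}$, and (4) because $D(\tau_\ell)=\emptyset$.

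We next apply Lemma~\ref{lem:truth} to the tree of labels. Condition (a) holds by the transitivity of $\prec$. Condition (b) follows by induction from the leaves: a box $\Box\psi\in D(\tau_w)$ lies in $E(\tau_v)$ for a child $v$ of $w$, and so either $\psi\notin\tau_v$ or $\Box\psi\in D(\tau_v)$. The model given by the lemma is $M(T)$, and $\phi$ is false at its root.

It remains to bound the space. A set $\tau\subseteq\sufo(\phi)$ is a type iff the formula
\[
\neg\Bigl(\bigwedge_{\psi\in\tau}\psi\wedge\bigwedge_{\psi\in\sufo(\phi)\setminus\tau}\neg\psi\Bigr)
\]
is invalid, which $\prove$ decides in polynomial space. By enumerating the subsets of $\sufo(\phi)$, we can therefore find $\tau_0$, and also one type as in Lemma~\ref{lem:types}(2) for each box in $D(\tau_\ell)$. Discarding redundant types one at a time gives a minimal cover. The recursion has depth at most $n$ and stores at most $n$ types per level. Addresses in the tree serve as labels.
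\end{proof}

Neither bound can be improved, even for formulae that have very small counter-models of another shape.

\begin{theorem}\label{thm:tree-lower}
For each $n\ge1$, there is an invalid formula all of whose tree counter-models have at least $g(n)$ leaves, and one all of whose tree counter-models have at least $t(n)$ worlds. Each has $n$ positive boxes, $n+1$ boxes in total, length $O(n)$, and a counter-model with $n+1$ worlds.
\end{theorem}

\begin{proof}
Let $n=k_1+\dots+k_m$ with $1\le k_j\le3$ attain the relevant maximum. Take atoms $p_{j,c}$ for $j\in[m]$ and $c\in[k_j]$. Put $\delta_j:=\bigwedge_{c}\Diamond p_{j,c}$ and $\delta_{m+1}:=\top$, and let
\[
\phi:=\neg\Bigl(\delta_1\wedge\Box\bigwedge_{j,c}\Bigl(p_{j,c}\to\delta_{j+1}\wedge\bigwedge_{d\ne c}(\neg p_{j,d}\wedge\Box\neg p_{j,d})\Bigr)\Bigr).
\]
Its boxes are the $n$ positive boxes $\Box\neg p_{j,c}$ and the outer box, which is not positive. For a counter-model, take a root that sees worlds $(j,c)$, let $(j,c)$ see $(j',c')$ iff $j<j'$, and make $p_{j,c}$ true only at $(j,c)$.

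Suppose that $\phi$ is false at a world $w_\varepsilon$ of a tree model. By induction on $j$, for each word $u\in[k_1]\times\dots\times[k_{j-1}]$ and each $c\in[k_j]$, we can choose a successor $w_{uc}$ of $w_u$ that satisfies $p_{j,c}$. For $c\ne d$, the worlds $w_{uc}$ and $w_{ud}$ are distinct and neither sees the other, so their subtrees are disjoint. Hence all chosen worlds are distinct, and the model has at least $k_1\cdots k_m$ leaves.
\end{proof}

If all boxes are counted, the worst-case size of a smallest tree counter-model for $n\ge2$ boxes thus lies between $t(n-1)$ and $t(n)$.

\begin{remark}\label{rem:positive}
If only positive boxes are counted, then sharing worlds does not help in the worst case. For each $j$, take satisfiable, pairwise inconsistent propositional formulae $\gamma_{j,1},\dots,\gamma_{j,k_j}$ over fresh atoms. Add the conjunct $\gamma_{j,c}\wedge\Box\gamma_{j,c}$ to the consequent of the implication for $p_{j,c}$ above. This creates no positive box, and the tree of all the words $u$ still carries a counter-model. Now $w_{uc}$ and $w_{ud}$ cannot have a common successor for $c\ne d$, so the chosen worlds are distinct in every counter-model. Thus $t(n)$ is also the exact bound for arbitrary counter-models in terms of positive boxes.
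\end{remark}

\section{Size-Optimal Counter-Models}\label{sec:sharing}

The construction in Remark~\ref{rem:positive} prevents sharing by doubling the number of boxes. We now count all boxes and determine the least possible cost of preventing sharing. The extremal formulae will force a ternary tree of height $h$. They use $3h$ boxes for branching, and they distinguish the leaves by $h$-element subsets of $k$ further boxes. The requirement $\binom kh\ge3^h$ gives $k\approx\lambda h$, which explains the definition of $\alpha$.

\subsection{The Upper Bound}

We first isolate the combinatorial content of the problem.

\begin{definition}[Witness System]
Let $P$ be a set with $n$ elements, and let $X$ be a finite set with subsets $D(x)\subseteq E(x)\subseteq P$ assigned to each $x\in X$. We call $y\in X$ an \emph{$a$-witness for} $S\subseteq P$ if $a\in E(y)\setminus D(y)$ and $E(y)\subseteq S$. A set $Y\subseteq X$ is \emph{closed} if, for all $x\in Y$ and $a\in D(x)$, it contains an $a$-witness for $D(x)$. If $X$ itself is closed, we call it a \emph{witness system} over $P$.
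\end{definition}

The following constants will be used to combine two counting arguments.

\begin{lemma}\label{lem:constants}
There are $\theta,\mu,\xi,\eta\in(0,1)$ such that $j\xi^j\eta\le1$ for all integers $j\ge0$, and
\[
\xi^\theta\ =\ \mu^{1-\theta}\ =\ \eta^\theta(1-\mu)^{1-\theta}\ =\ 1/\alpha .
\]
\end{lemma}

\begin{proof}
Put
\[
\mu:=\frac{\lambda-1}{\lambda},\qquad
\theta:=1-\frac{\ln\alpha}{\ln(1/\mu)},\qquad
\xi:=\alpha^{-1/\theta},\qquad
\eta:=\frac1{3\xi^3}.
\]
The function $s^s/(s-1)^{s-1}$ is increasing for $s>1$, and evaluating it gives $1.64<\lambda<1.65$. It follows that $0.74<\theta<0.75$ and $0.72<\xi<0.73$, and hence $\eta<1$. Since $2/3<\xi<3/4$, the sequence $j\xi^j$ is largest at $j=3$, which proves $j\xi^j\eta\le1$. We have $\xi^\theta=\mu^{1-\theta}=1/\alpha$ by definition. Finally, the equation for $\lambda$ says that $1-\mu=\mu^{1-\lambda}/3$. Therefore,
\[
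\eta^\theta(1-\mu)^{1-\theta}=3^{-\theta}\alpha^3\cdot3^{\theta-1}\alpha^{\lambda-1}=\alpha^{\lambda+2}/3=1/\alpha.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:main}
In a witness system over a set $P$ with $n$ elements, every element $x_0$ belongs to a closed set of size at most $(n+1)^2\alpha^n$.
\end{lemma}

\begin{proof}
Let $Y$ be an inclusion-minimal closed set containing $x_0$. Put $\cD:=\{D(x)\mid x\in Y\}$ and $S_0:=D(x_0)$. For $S\in\cD$, define
\[
A(S):=S\setminus\bigcup\{S'\in\cD\mid S'\subsetneq S\}.
\]
These are the elements whose witnesses cannot be borrowed from a smaller member of $\cD$.

\medskip\noindent\emph{Step 1: a tree on $\cD$.}
For each $S\in\cD$ and $a\in A(S)$, choose an $a$-witness $y(S,a)\in Y$ for $S$. Together with $x_0$, the chosen elements form a closed set. Indeed, given $x\in Y$ and $a\in D(x)$, take a minimal $S\in\cD$ with $a\in S\subseteq D(x)$. Then $a\in A(S)$, and $y(S,a)$ is an $a$-witness for $D(x)$. By minimality, this closed set is $Y$, and so
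\begin{equation}\label{eq:size}
|Y|\le1+\sum_{S\in\cD}|A(S)|.
\end{equation}
In particular, each $S'\in\cD\setminus\{S_0\}$ equals $D(y(S,a))$ for some pair $(S,a)$, and then $S'\subsetneq S$. Fix one such pair for each $S'$, and call $S'$ a \emph{child} of $S$. This makes $\cD$ a tree with root $S_0$, in which each $S$ has at most $|A(S)|$ children.

\medskip\noindent\emph{Step 2: contracting chains.}
Every child of $S$ is contained in $S\setminus A(S)$. We need this inclusion to be strict, so we group together the sets for which equality occurs. Given $S\in\cD$, put $U_0:=S$. As long as $U_i\in\cD$ and $A(U_i)\ne\emptyset$, put $U_{i+1}:=U_i\setminus A(U_i)$. Let $U_m$ be the last set obtained, and define
\[
S^\circ:=U_m,\qquad \ch(S):=\{U_0,\dots,U_m\}\cap\cD,\qquad b(S):=|S\setminus S^\circ|.
\]
If $U_m\in\cD$, then $A(U_m)=\emptyset$. Hence
\begin{equation}\label{eq:b}
\sum_{U\in\ch(S)}|A(U)|=b(S).
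\end{equation}
Furthermore,
\begin{equation}\label{eq:core}
\text{if } S'\in\cD\setminus\ch(S)\text{ and }S'\subseteq S,\text{ then }S'\subsetneq S^\circ .
\end{equation}
To see this, suppose that $S'\subseteq U_i$. The inclusion is strict because $S'\notin\ch(S)$. If $i<m$, then $S'$ is therefore disjoint from $A(U_i)$, so $S'\subseteq U_{i+1}$. Induction on $i$ gives~\eqref{eq:core}.

An \emph{exit} of $S$ is a child of a member of $\ch(S)$ that does not itself belong to $\ch(S)$. By~\eqref{eq:b} and~\eqref{eq:core}, the set $S$ has at most $b(S)$ exits, and each is a proper subset of $S^\circ$. A \emph{route} is a sequence $S_0,S_1,\dots,S_\ell$ that starts at the root and in which each $S_{i+1}$ is an exit of $S_i$. Its length $\ell$ lies between $0$ and $n$. Let $\cH$ be the set of endpoints of routes.

Every member of $\cD$ lies in $\ch(S)$ for some $S\in\cH$. This follows by induction along the tree, since a child of a member of $\ch(S)$ either lies in $\ch(S)$ or is an exit of $S$. From~\eqref{eq:size} and~\eqref{eq:b}, we obtain
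\begin{equation}\label{eq:heads}
|Y|\le1+n|\cH|.
\end{equation}
For each $S\in\cH$, fix one route $S_0,\dots,S_\ell=S$, and put
\[
B(S):=\bigcup_{i<\ell}(S_i\setminus S_i^\circ),\qquad
C(S):=\bigcup_{i<\ell}(S_i^\circ\setminus S_{i+1}).
\]
Both unions are disjoint, and the three sets $S$, $B(S)$, $C(S)$ partition $S_0$.

\medskip\noindent\emph{Step 3: the cost of branching.}
Give the step from $S$ to an exit $S'$ the weight $\xi^{b(S)}\eta^{|S^\circ\setminus S'|}$, and give a route the product of the weights of its steps. As $|S^\circ\setminus S'|\ge1$, the steps leaving $S$ have total weight at most $b(S)\xi^{b(S)}\eta\le1$. By induction on $\ell$, the routes of length $\ell$ have total weight at most $1$. Therefore,
\begin{equation}\label{eq:branch}
\sum_{S\in\cH}\xi^{|B(S)|}\eta^{|C(S)|}\le n+1.
\end{equation}

\medskip\noindent\emph{Step 4: the cost of keeping sets apart.}
We claim that if $S,S'\in\cH$ and $S'\cap C(S)=\emptyset$, then $S$ and $S'$ are comparable under inclusion. Let $S_0,\dots,S_\ell$ be the route fixed for $S$. Since $S'\subseteq S_0$, there is a largest $i$ with $S'\subseteq S_i$. If $i=\ell$, then $S'\subseteq S$. Suppose that $i<\ell$. We cannot have $S'\subseteq S_i^\circ$, because $S'$ avoids $S_i^\circ\setminus S_{i+1}$ and would then be contained in $S_{i+1}$. By~\eqref{eq:core}, it follows that $S'\in\ch(S_i)$. Hence $S'\supseteq S_i^\circ\supseteq S$, which proves the claim.

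Choose a random $Z\subseteq P$ by including each element independently with probability $\mu$. For $S\in\cH$, consider the event that $S\subseteq Z$ and $Z\cap C(S)=\emptyset$. It has probability $\mu^{|S|}(1-\mu)^{|C(S)|}$. By the claim, the sets $S$ whose events occur for a given $Z$ form a chain, so there are at most $n+1$ of them. Taking expectations yields
\begin{equation}\label{eq:apart}
\sum_{S\in\cH}\mu^{|S|}(1-\mu)^{|C(S)|}\le n+1.
\end{equation}

\medskip\noindent\emph{Step 5: combining the costs.}
Let $u_S$ and $v_S$ be the summands of~\eqref{eq:branch} and~\eqref{eq:apart}, respectively. Lemma~\ref{lem:constants} and the weighted inequality of arithmetic and geometric means give
\[
\alpha^{-n}\ \le\ \alpha^{-(|B(S)|+|C(S)|+|S|)}\ =\ u_S^{\theta}\,v_S^{1-\theta}\ \le\ \theta u_S+(1-\theta)v_S .
\]
Summing over $\cH$, we find that $|\cH|\le(n+1)\alpha^n$. By~\eqref{eq:heads}, $|Y|\le(n+1)^2\alpha^n$.
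\end{proof}

\begin{theorem}\label{thm:upper}
Every invalid formula with $n$ boxes has a counter-model with at most $(n+1)^2\alpha^n$ worlds.
\end{theorem}

\begin{proof}
Let $P$ be the set of all boxes of the formula $\phi$. By Lemma~\ref{lem:types}, the types form a witness system over $P$. Choose a type $\tau_0$ with $\phi\notin\tau_0$, and let $Y$ be a closed set containing $\tau_0$ as in Lemma~\ref{lem:main}. If $\sigma$ is a $\Box\psi$-witness for $D(\tau)$, then $\psi\notin\sigma$, and $\tau\prec\sigma$ by Lemma~\ref{lem:types}(1). Thus $(Y,\prec)$ satisfies the hypotheses of Lemma~\ref{lem:truth}, and $\phi$ is false at $\tau_0$ in the resulting model.
\end{proof}

\subsection{The Lower Bound}

We now construct formulae for which the estimates in Steps 3 and 4 are both nearly attained. Each formula describes a tree of sets in which no set could serve as the child of two different parents.

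\begin{definition}[Induced Tree]
An \emph{induced tree} on a finite set $K$ is a family $\cF$ of subsets of $K$ satisfying the following conditions:
\begin{itemize}
\item $\emptyset\in\cF$;
\item every non-empty $T\in\cF$ has exactly one subset of size $|T|-1$ in $\cF$, called its \emph{parent};
\item every member of $\cF$ is the parent of at most three members.
\end{itemize}
Its \emph{height} is the largest size of a member.
\end{definition}

\begin{example}
The family $\{\emptyset,\{1\},\{2\},\{1,3\},\{2,3\}\}$ is an induced tree in which the element $3$ is used on two branches. We cannot add $\{1,2\}$, since it would have two parents.
\end{example}

Let $\cF$ be an induced tree of height $h$ on $K$. Color its non-empty members with $1,2,3$ so that members with the same parent have different colors. For $j\in[h]$ and $c\in[3]$, let $\cF_{j,c}$ consist of the members of size $j$ and color $c$. Take atoms $q$ and $p_i$ for $i\in K$. The \emph{pattern} of a world is the set of all $i\in K$ such that $\Box p_i$ is true there. Choose Boolean combinations $\nu$, $\kappa_{j,c}$, and $\pi_{j,c}$ of the formulae $\Box p_i$ with the following properties:
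\begin{itemize}
\item $\nu$ is true iff the pattern belongs to $\cF$;
\item if the pattern belongs to $\cF$, then $\kappa_{j,c}$ is true iff it belongs to $\cF_{j,c}$, and $\pi_{j,c}$ is true iff it is the parent of a member of $\cF_{j,c}$.
\end{itemize}
We define
\[
\chi:=q\to\Bigl(\nu\wedge\bigwedge_{j,c}\bigl(\pi_{j,c}\to\Diamond(q\wedge\kappa_{j,c})\bigr)\Bigr),\qquad
\phi_{\cF}:=\neg\Bigl(q\wedge\bigwedge_{i\in K}\neg\Box p_i\wedge\chi\wedge\Box\chi\Bigr).
\]
The formula $\phi_{\cF}$ has at most $|K|+3h+1$ boxes and modal depth at most three.

\begin{lemma}\label{lem:formula}
The formula $\phi_{\cF}$ is false at a world of a finite model, and it remains false there when the relation is replaced by its reflexive closure. Every transitive model in which $\phi_{\cF}$ is false at some world has at least $|\cF|$ worlds.
\end{lemma}

\begin{proof}
Take the disjoint union of $\cF$ and $K$ as the set of worlds. Let $T\in\cF$ see its proper descendants in $\cF$ and the elements of $K\setminus T$, and let the elements of $K$ see nothing. This is a strict partial order. Make $q$ true exactly on $\cF$, and make $p_i$ false exactly at $i$. With or without reflexive loops, the pattern of $T\in\cF$ is $T$. Hence $\chi$ is true everywhere, and $\phi_{\cF}$ is false at $\emptyset$.

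Now suppose that $\phi_{\cF}$ is false at a world $w_0$ of a transitive model. Call a world \emph{live} if it satisfies $q$ and is equal to or seen by $w_0$. Live worlds satisfy $\chi$, so their patterns lie in $\cF$. We show by induction on $|T|$ that every $T\in\cF$ is the pattern of a live world. The empty set is the pattern of $w_0$. Let $T\in\cF_{j,c}$ have parent $T^-$, and let $w$ be live with pattern $T^-$. By $\chi$ and transitivity, $w$ sees a live world with some pattern $T'\in\cF_{j,c}$. Transitivity also gives $T^-\subseteq T'$. Since $\cF$ is induced, $T^-$ is the parent of $T'$. Thus $T$ and $T'$ have the same parent and color, and so $T'=T$.
\end{proof}

It remains to find large induced trees on small sets.

\begin{lemma}\label{lem:random}
For all sufficiently large $h$, there is an induced tree of height $h$ on a set of size at most $\lambda h+5\log_2h+4$ that has at least $e^{-9}3^h$ members of size $h$.
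\end{lemma}

\begin{proof}
Let $r_0:=\lceil(\lambda-1)h\rceil$, $r:=r_0+\lceil\log_2(3h^5)\rceil$, and $K:=[r+h]$. Then $|K|$ satisfies the stated bound, and $h/2\le r\le h$ for large $h$.

\medskip\noindent\emph{Step 1: an estimate.}
We use the standard inequality
\[
\binom{a+h}{h}\ \ge\ \frac1{a+h+1}\cdot\frac{(a+h)^{a+h}}{a^ah^h}.
\]
The last fraction is increasing in the real variable $a>0$ and equals $3^h$ at $a=(\lambda-1)h$. Hence $\binom{r_0+h}{h}\ge3^h/(3h)$. Replacing an integer $a<h$ by $a+1$ multiplies $\binom{a+h}{h}$ by $(a+h+1)/(a+1)\ge2$. It follows that $\binom{r+h}{h}\ge h^43^h$.

Put $a_d:=3^d/\binom{r+d}{d}$. Then $a_h\le h^{-4}$, and $a_d=O(h^{-d})$ for $d=2,3,4$. The ratio $a_{d+1}/a_d=3(d+1)/(r+d+1)$ increases with $d$, so $a_d\le\max(a_4,a_h)=O(h^{-4})$ for $4\le d\le h$. Consequently,
\begin{equation}\label{eq:sum}
\sum_{d=2}^h(d+1)\,a_d=O(h^{-2}).
\end{equation}

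\medskip\noindent\emph{Step 2: a random tree.}
We assign a set $T_u\subseteq K$ to every word $u$ over $[3]$ of length at most $h$. Let $T_\varepsilon:=\emptyset$ and $T_{uc}:=T_u\cup\{z_{uc}\}$, where $z_{uc}$ is drawn uniformly from $K\setminus T_u$, with fresh randomness for each word. Two distinct words are \emph{siblings} if they differ only in their last letter. For a word $\omega$ of length $h$, let $\omega_j$ be its prefix of length $j$. We call $\omega$ \emph{good} if the following hold:
\begin{enumerate}
\item[(G1)] for each $j\in[h]$ and each sibling $v$ of $\omega_j$, we have $z_v\ne z_{\omega_j}$ and, if $j<h$, also $z_v\ne z_{\omega_{j+1}}$;
\item[(G2)] for each $j<h$ and each word $v$ of length $j$ that is neither $\omega_j$ nor a sibling of $\omega_j$, we have $T_v\not\subseteq T_{\omega_{j+1}}$.
\end{enumerate}
Fix $\omega$. Conditional on the choices along $\omega$, the $2h$ elements $z_v$ in (G1) are independent. Each is uniform on a set of size at least $r\ge h/2$ and must avoid at most two values. Thus (G1) holds with probability at least $(1-4/h)^{2h}$, which tends to $e^{-8}$.

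For (G2), fix $j$ and $v$. The longest common prefix $u$ of $v$ and $\omega$ has length $j-d$ for some $d\ge2$. Conditional on $T_u$, the sets $T_v\setminus T_u$ and $T_{\omega_{j+1}}\setminus T_u$ are independent uniform subsets of $K\setminus T_u$, of sizes $d$ and $d+1$. Since $|K\setminus T_u|\ge r+d$, we obtain
\[
\Pr\bigl[T_v\subseteq T_{\omega_{j+1}}\bigr]\le(d+1)\Big/\binom{r+d}{d}.
\]
For given $j$ and $d$, there are at most $3^d$ words $v$. By the union bound and~\eqref{eq:sum}, condition (G2) fails with probability $O(1/h)$. For large $h$, each $\omega$ is therefore good with probability at least $e^{-9}$. Fix an outcome with at least $e^{-9}3^h$ good words.

\medskip\noindent\emph{Step 3: pruning.}
Let $G$ be the set of prefixes of good words, and let $\cF:=\{T_u\mid u\in G\}$. Suppose that $uc\in G$, $|v|=|u|$, and $T_v\subseteq T_{uc}$. By (G2), $v$ is $u$ or a sibling of $u$. In the second case, we would have $z_v\in\{z_u,z_{uc}\}$, contrary to (G1). Hence $v=u$. So $T_u$ is the only possible parent of $T_{uc}$, and only $T_{u1},T_{u2},T_{u3}$ can have parent $T_u$. This shows that $\cF$ is an induced tree. Finally, if $uc,vd\in G$ and $T_{uc}=T_{vd}$, then $v=u$ by what was just shown, and $c=d$ by (G1). Distinct good words thus give distinct members of size $h$.
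\end{proof}

\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item[(1)] For all sufficiently large $n$, there is an invalid formula with at most $n$ boxes that cannot be falsified in a transitive model with fewer than $\alpha^n/n^2$ worlds.
\item[(2)] Fix $\beta$ with $1<\beta<\alpha$. For all sufficiently large $n$, there is an invalid formula with at most $n$ boxes and length $O_\beta(n)$ that cannot be falsified in a transitive model with fewer than $\beta^n$ worlds.
\end{enumerate}
In both cases, the formulae have modal depth at most three and can also be falsified on finite reflexive partial orders.
\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem:formula} to suitable induced trees.

(1) Let $h$ be the largest integer with $(\lambda+3)h+5\log_2h+5\le n$, and take $\cF$ from Lemma~\ref{lem:random}. Then $\phi_{\cF}$ has at most $n$ boxes. By maximality, $(\lambda+3)h\ge n-5\log_2n-O(1)$, and so
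\[
|\cF|\ \ge\ e^{-9}\alpha^{(\lambda+3)h}\ =\ \Omega\bigl(\alpha^n\,n^{-5\log_2\alpha}\bigr).
\]
The claim follows because $5\log_2\alpha<1.71$.

(2) By Lemma~\ref{lem:random}, we can fix an induced tree $\cF$ of height $h$ on a set $K$ whose number $L$ of members of size $h$ satisfies $L>\beta^{|K|+3h}$. We stack $s$ copies of $\cF$. Identify the subsets of $K\times[s]$ with tuples $(T_1,\dots,T_s)$ of subsets of $K$. Let $\cF'$ consist of the tuples in $\cF^s$ such that $T_{i+1}\ne\emptyset$ implies $|T_i|=h$, for all $i<s$. Deleting an element from such a tuple gives a member of $\cF'$ exactly when the last non-empty component is replaced by its parent. An element can be added only to the first component of size less than $h$. Hence $\cF'$ is an induced tree of height $sh$ with at least $L^s$ members.

Give each non-empty tuple the color of its last non-empty component. Membership in $\cF'$ is a conjunction of $O(s)$ conditions, each concerning at most two components, so $\nu$ can be chosen of length $O(s)$. Let $i\in[s]$ and $j\in[h]$. A member of $\cF'$ has size $(i-1)h+j$ and color $c$ iff $T_i\in\cF_{j,c}$ and $T_{i+1}=\emptyset$. It is the parent of such a member iff $|T_{i-1}|=h$ and $T_i$ is the parent of a member of $\cF_{j,c}$. (Conditions on $T_0$ and $T_{s+1}$ are omitted.) All formulae $\kappa$ and $\pi$ can thus be chosen of bounded length. Therefore, $\phi_{\cF'}$ has length $O(s)$ and at most $s(|K|+3h)+1$ boxes. For $s:=\lfloor(n-1)/(|K|+3h)\rfloor$ and large $n$, we have $L^s\ge\beta^n$.
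\end{proof}

\paragraph{A Note on Other Transitive Logics.} The logics $\mathsf{K4}$, $\mathsf{S4}$, and $\mathsf{Grz}$ are sound and complete for finite transitive frames, finite preorders, and finite partial orders, respectively~\cite{ChaZak97}. We can treat them by applying Lemma~\ref{lem:main} to clusters instead of types.

\begin{theorem}\label{thm:other}
Let $\mathsf L$ be $\mathsf{K4}$, $\mathsf{S4}$, or $\mathsf{Grz}$. Every formula $\phi\notin\mathsf L$ with $n$ boxes can be falsified on an $\mathsf L$-frame with at most $(n+1)^3\alpha^n$ worlds. For all sufficiently large $n$, some $\phi\notin\mathsf L$ with at most $n$ boxes cannot be falsified on an $\mathsf L$-frame with fewer than $\alpha^n/n^2$ worlds.
\end{theorem}

\begin{proof}
The lower bound follows from Theorem~\ref{thm:lower}. For the upper bound, let $\phi$ be false at a world $w_0$ of a transitive model $M$ on a finite $\mathsf L$-frame. A \emph{cluster} is an equivalence class of worlds that are equal or see each other. The relation on a cluster is total unless the cluster is a single irreflexive world. For a cluster $x$, let $D(x)$ consist of the boxes $\Box\psi$ of $\phi$ such that $\psi$ is false somewhere in a cluster strictly above $x$. Let $E(x)$ consist of these boxes and those $\Box\psi$ for which $\psi$ is false somewhere in $x$.

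The clusters form a witness system: if $\Box\psi\in D(x)$, then a maximal cluster strictly above $x$ in which $\psi$ fails is a $\Box\psi$-witness for $D(x)$. By Lemma~\ref{lem:main}, the cluster of $w_0$ lies in a closed set $Y$ of size at most $(n+1)^2\alpha^n$.

From each $x\in Y$, retain one world, choosing $w_0$ in its own cluster. For every box $\Box\psi$ of $\phi$ such that $\psi$ fails in $x$, also retain a world of $x$ at which it fails. This leaves at most $n+1$ worlds per cluster. Keep the valuation and the relation inside each cluster. For distinct $x,y\in Y$, let the retained worlds of $x$ see those of $y$ iff $D(y)\subsetneq E(y)\subseteq D(x)$. This condition defines a strict partial order on $Y$. The new frame is therefore transitive, and it is a preorder or a partial order whenever the original frame is.

We show by induction that every subformula of $\phi$ keeps its truth value at each retained world. Only boxes need attention. In $M$, a box $\Box\psi$ is false at $w\in x$ iff either $\Box\psi\in D(x)$, or the relation on $x$ is total and $\psi$ fails in $x$. By the induction hypothesis and the choice of worlds, $\psi$ fails in the retained part of a cluster $y\in Y$ iff it fails in $y$ in $M$. The second alternative is thus preserved. If $\Box\psi\in D(x)$, then, as $Y$ is closed, $x$ sees another cluster in the new model in which $\psi$ fails. Conversely, if $x$ sees such a cluster $y$, then $\Box\psi\in E(y)\subseteq D(x)$. Hence $\Box\psi$ keeps its truth value, and $\phi$ remains false at $w_0$.
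\end{proof}

\section{Concluding Remarks}\label{sec:conc}

We have determined how many stable lines must be composed, in the worst case, to refute a formula of $\GL$, and we have shown how to stay within this number using polynomial working space. In terms of the number of boxes, smallest tree counter-models grow with base $3^{1/3}$ in the worst case. Sharing worlds lowers the base to exactly $\alpha\approx1.267$, and the latter constant also governs $\mathsf{K4}$, $\mathsf{S4}$, and $\mathsf{Grz}$.

Several questions remain. We have not determined the polynomial factor in $f(n)$, and the induced trees of Lemma~\ref{lem:random} are not explicit. Our proof of Theorem~\ref{thm:upper} minimizes over an exponentially large set of types, so it does not show that a counter-model of this size can be output in polynomial working space. Finally, our optimality results concern the number of boxes. The upper bounds also hold in terms of the length or the number of all subformulae, but we do not know the optimal bases for these measures.

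\end{document}
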